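# Distributional Associations After the First Step: How Feed-forward and Attention Layers Divide the Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers predict tokens by combining statistics of the training data with information in the prompt. On a noisy recall task, Chen, Bruna and Bietti showed that the first gradient step writes a generic bigram about $N$ times more strongly into the feed-forward layer than into attention, where $N$ is the vocabulary size. We follow the same model from zero initialization until its loss is within $o(1)$ of the Bayes risk, with all weight matrices trained together by plain SGD, and compute the logits of both blocks up to $o(1)$. The feed-forward layer alone holds the bigram during a plateau of length proportional to $N^{3/2}$, whose constant we determine. Attention then focuses on the in-context target, and the factor $N$ disappears: further growth of the bigram logit is divided between the two blocks in the ratio of their step sizes. Deleting the feed-forward layer nevertheless gives clean in-context predictions. For long contexts, we also reduce the sample size in the first-step guarantee for attention from $\tilde O(N)$ to $O(\log N)$.

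## 1 Introduction

A language model often has two plausible continuations for a prompt. One is a frequent word that tends to follow the last token. The other is a specific word that must be retrieved from earlier in the prompt. Knowing which weights support each continuation matters for model editing, since truncating feed-forward weights can suppress the first in favor of the second (Sharma et al., 2023).

Chen et al. (2025) isolated this competition in a task where a trigger is followed either by a target that changes from sequence to sequence or by a fixed noise token. Their Theorem 1 concerns one gradient step on a one-layer model. The feed-forward block gains a margin of order $1$ for the noise token from $\tilde O(1)$ samples. The attention block gains a margin of order $1/N$, which their bound resolves with $\tilde O(N)$ samples. After one step, however, attention is still uniform and the task is unsolved. Their theorem therefore does not say where a trained model keeps the association.

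We answer this question for the same data and architecture, with contexts of length $T\ge N^{1+\varepsilon}$.

- At the first step, $O(\log N)$ samples suffice for both blocks (Theorem 1).
- The feed-forward layer holds the whole association until time $(1+o(1))t_*$, for an explicit $t_*\asymp N^{3/2}$ (Theorem 2).
- Afterwards the value matrix takes a constant fraction of the further growth of the noise logit (Theorem 3, our main result). The loss approaches the Bayes risk, and deleting the feed-forward layer removes the noise (Corollary 4).

**Related work.** The noiseless task and its associative-memory analysis come from Bietti et al. (2023). Chen et al. (2025) proposed that the feed-forward, value and query-key matrices learn in this order. Their Theorem 2 obtains attention-score gaps of order $N^{-3}$ and $N^{-4}$ from one population step. It assumes that the noise level is at most about $0.38$ and that the predicted noise probability stays exactly calibrated. We need neither assumption.

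The closest later work is Nguyen and Nguyen-Tang (2025), who prove convergence to the Bayes risk for a broader family of recall distributions. They constrain the matrices to prescribed patterns with a few scalar parameters and let the feed-forward layer read the attention output. They set the noise parameter from label frequencies and train by normalized gradient descent. The location of the association is thus part of their parameterization, whereas we derive it from the dynamics. Nichani et al. (2024) show that both value matrices and MLPs have the capacity to store associations.

Joint training of attention and values has been analyzed on other tasks by reducing the population dynamics to a few scalars (Wang et al., 2024; Zhang et al., 2026). Musat et al. (2026) use invariant manifolds to study competition between in-context and in-weights circuits in attention-only models. The feedback that ends our plateau is the one described by Zucchet et al. (2025) for a regression toy model. Their linearized escape time suggests our exponent $3/2$, up to a logarithm. A quadratic relation between attention scores and downstream weights, which appears in our proof, was identified by Tian et al. (2024). Sun et al. (2024) observed that concentrated attention can act as a bias term in language models.

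## 2 Preliminaries

### 2.1 Noisy In-context Recall

**Data and task.** We use the theoretical setting of Chen et al. (2025). Tokens lie in $[N+1]$, the noise token is $\tau=N+1$, and $q\in[N]$ is a fixed trigger. Write $\mathbf 1_j$ for the $j$-th basis vector of $\mathbb R^{N+1}$.

1. Draw a target $\bar y$ uniformly from $[N]$, and let $p^{\bar y}=(1-\alpha)\mathbf 1_{\bar y}+\alpha\mathbf 1_\tau$.
2. Draw $z_1$ uniformly from $[N]$. For $2\le i<T$, draw $z_i$ from $p^{\bar y}$ if $z_{i-1}=q$, and uniformly from $[N]$ otherwise.
3. Put $z_T=q$ and draw the label $y$ from $p^{\bar y}$.

A position $i$ with $z_{i-1}=q$ is a *target* position if $z_i=\bar y$, a *noise* position if $z_i=\tau$, and *spurious* otherwise. Only position $T$ can be spurious. All remaining positions are *ordinary*.

**Model.** The *features* $e_k,\tilde e_k$, for $k\in[N+1]$, are orthonormal. Let $x_1=e_{z_1}$ and $x_i=e_{z_i}+\tilde e_{z_{i-1}}$ for $i\ge2$. The model is

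$$
\sigma=\operatorname{softmax}\big((x_T^\top Qx_i)_{i\le T}\big),\qquad \phi=\sum_i\sigma_ix_i,\qquad \xi_{\rm attn}=V\phi,\qquad \xi_{\rm ff}=Fx_T .
$$

It predicts $p=\operatorname{softmax}(\xi)$, where $\xi=\xi_{\rm ff}+\xi_{\rm attn}$, and is trained with the cross-entropy loss from $F=V=Q=0$. These unconstrained matrices are the weights $\mathbf W_F,\mathbf W_V,\mathbf W_{QK}$ of Chen et al., written in their orthonormal embedding and unembedding bases.

**Test sequences.** A test sequence is any element of $[N+1]^T$ that ends in $q$. Fix a small $c_0>0$. A test sequence is *admissible* for $\bar y$ if it has at least $c_0T/N$ target positions, at most $T/(c_0N)$ noise positions, and no spurious position before $T$. Data generated at any fixed noise level in $[0,1)$, including clean data, are admissible with probability $1-o(1)$ when $c_0$ is small enough (see the proof of Lemma A.1).

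### 2.2 Asymptotic Conventions

We fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $N\to\infty$ with $T\ge N^{1+\varepsilon}$. Constants $c,C>0$ depend only on fixed parameters. We write $L=\log N$, and $\tilde O$ hides powers of $L$. Error terms for vectors and matrices are entrywise. "With high probability" means with probability $1-N^{-\omega(1)}$.

## 3 One-layer Transformer Throughout Training

### 3.1 Both blocks detect the noise from few samples

Let $\Delta(\xi)=\xi_\tau-\max_{j\le N}\xi_j$. For a test sequence in which a fraction $\hat q$ of the tokens equal $\tau$, let $\hat\alpha=\alpha^2\hat q+\alpha(1-\hat q)$.

**Theorem 1 (First step).** *Take one gradient step on $m$ independent samples, with arbitrary step sizes $\eta_f,\eta_v>0$ for $F,V$. With probability at least $1-\delta-N^{-\omega(1)}$, every test sequence satisfies*

$$
\Big|\frac{\Delta(\xi_{\rm ff})}{\eta_f}-\alpha\Big|+\Big|\frac{N\,\Delta(\xi_{\rm attn})}{\eta_v}-2\hat\alpha\Big|
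\le C\left(\sqrt{\frac{\log (N/\delta)}{m}}+\frac1N+\frac NT\right).
$$

On this scale, the attention bound of Chen et al. contains an additional term $N\log(N/\delta)/m$, which is the source of their requirement $m=\tilde\Omega(N)$. The factor $2$ comes from the features $\tilde e_k$. Their calculation leaves out these features, as well as the lower-order terms $1/N$ and $N/T$. For long contexts, then, the two blocks differ in the size of their updates, and both updates are accurate with few samples.

### 3.2 The feed-forward layer holds the noise during a long plateau

**Training.** Fix $\eta_f,\eta_v,\eta_q\in(0,1/12]$. Each step draws a fresh batch of $m$ samples and updates $F,V,Q$ simultaneously, with step sizes $h\eta_f,h\eta_v,h\eta_q$, where

$$
N^{-2}\le h\le\min\{1,\,m/N^2\}.
$$

Time $t$ is $h$ times the number of steps. This covers constant step sizes with $m\ge N^2$, and single-sample SGD with $h=N^{-2}$. Define

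$$
f_*=\log\frac{\alpha N}{1-\alpha},\qquad t_*=\frac{N^{3/2}}{(1-\alpha)^2}\sqrt{\frac{\pi}{2\eta_v\eta_q}} .
$$

**Theorem 2 (Logits on the plateau).** *With high probability there is a time $t_1=(1+o(1))t_*$ with the following properties.*

*(a) For all $t\in[L^2,t_1]$ and every test sequence,*

$$
\xi_{\rm ff}=f_*\mathbf 1_\tau+\tilde O(N^{-1/4}),\qquad \xi_{\rm attn}=\tilde O(N^{-1/4}).
$$

*(b) For $t\le(1-\varepsilon)t_*$, every attention weight is $\Theta(1/T)$. At time $t_1$, the target positions of every admissible sequence receive attention $1-o(1)$.*

On the plateau, the model gives $\tau$ probability $\alpha+o(1)$ and spreads the rest almost uniformly. The assignment made at the first step thus persists for time of order $N^{3/2}$.

### 3.3 Focused attention takes a share of the noise

Set

$$
\gamma=\frac{\eta_v}{\eta_f+\eta_v},\qquad n_{\max}=N^{-\varepsilon}\min\{N^2,\,T^2/N\}\ \ge N^{1+\varepsilon}.
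$$

For $n\ge0$, define $v(n)\ge0$ and $\ell(n)$ by

$$
e^{v(n)}-1+Nv(n)=\eta_v(1-\alpha)\,n,\qquad \ell(n)=\log\big(1+e^{v(n)}/N\big).
$$

**Theorem 3 (Logits after the plateau).** *With high probability, uniformly over times $t=t_1+n$ with $0\le n\le n_{\max}$ and over admissible sequences, the target positions receive attention $1-o(1)$ and*

$$
\begin{aligned}
\xi_{\rm ff}&=\big(f_*+(1-\gamma)\,\ell(n)\big)\mathbf 1_\tau+o(1),\\
\xi_{\rm attn}&=v(n)\,\mathbf 1_{\bar y}+\gamma\,\ell(n)\,\mathbf 1_\tau+o(1).
\end{aligned}
$$

Two observations explain the formula.

1. An error in the predicted noise probability moves a block's noise logit at a speed proportional to its step size times the squared norm of its mean input. For $F$ this squared norm is about $1$. For $V$ it is about $2/N$ under uniform attention. It becomes about $1$ under focused attention, because every target position contains $\tilde e_q$.
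2. Calibration requires a total noise logit of about $f_*+\ell(n)$. The part $f_*$ is learned while attention is uniform, so it goes to $F$. The part $\ell(n)$ is needed only when the target logit grows, and by then both blocks can supply it.

### 3.4 Removing the feed-forward layer gives clean predictions

**Corollary 4.** *In Theorem 3, suppose $n/(N\log N)\to\infty$, and let $R=\eta_v(1-\alpha)n/N$. The population loss is within $o(1)$ of the Bayes risk, and the following hold on admissible sequences.*

*(a) The full model has $p_\tau=\alpha+o(1)$ and $p_{\bar y}=1-\alpha+o(1)$.*

*(b) After $F$ is set to zero,*

$$
1-p_{\bar y}=\frac{1+o(1)}{R},\qquad p_\tau=\frac{1+o(1)}{NR^{1-\gamma}} .
$$

*(c) If $n=N^{1+x+o(1)}$ for a fixed $x>0$, attention supplies a fraction $\gamma x/(1+x)+o(1)$ of the noise logit.*

Taking $n\approx NL^2$ shows that the excess loss falls from $(1-\alpha)\log N+o(1)$ to $o(1)$ at time $(1+o(1))t_*$. Part (b) proves, for the one-layer model, the ablation effect that Chen et al. observed experimentally with two layers. Part (c) shows that this ablation succeeds even when attention holds a constant fraction of the association.

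## 4 Discussion and Limitations

The first gradient step correctly predicts where the association is stored while attention is diffuse. Once attention focuses, the value matrix receives a constant input of its own, and the step sizes determine how the two blocks share further growth.

Our analysis uses one trigger, orthonormal embeddings, a linear feed-forward layer and $T\ge N^{1+\varepsilon}$. It stops at $n_{\max}$, so it does not describe the limit $t\to\infty$ at fixed $N$. With $h=m/N^2$, approaching the Bayes risk takes $O(N^{7/2})$ samples, which we do not claim is optimal.

## A Token Counts, Attention Weights and Updates

### A.1 Typical sequences

Let $\chi=1/\alpha$ if $\bar y=q$, and $\chi=1$ otherwise. Call a generated sequence *typical* if the following counts hold within relative error $N^{-\varepsilon/3}$:

- each $k\in[N]$ is the token $z_i$ at $T/N$ ordinary positions;
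- there are $(1-\alpha)\chi T/N$ target positions and $\alpha\chi T/N$ noise positions.

**Lemma A.1.** *Given any $\bar y$, the sequence is typical with high probability. Moreover, $\Pr(z_i=k\mid\bar y)\le C/N$ for $i<T$, and each bigram whose first token is not $q$ has conditional expected count $O(T/N^2)$.*

*Proof.* Generate the chain from two independent i.i.d. streams: uniform tokens for ordinary positions, and draws from $p^{\bar y}$ for positions after a trigger. Each $q$ in the first stream consumes one draw of the second if $\bar y\ne q$. If $\bar y=q$, it consumes a geometric number of draws with mean $1/\alpha$, ending in $\tau$.

By Chernoff bounds, the number of ordinary positions lies in $[T-CT/N,T]$ with high probability. The counts are monotone in the length of the prefix used from the first stream. Apply Chernoff bounds at both endpoints and take a union bound over tokens. The failure probability is at most $CN\exp(-cN^{\varepsilon/3})$.

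Given $\bar y$, we have $\Pr(z_{i+1}=q)\le(1-\alpha)\Pr(z_i=q)+1/N$ for $i+1<T$. Hence $\Pr(z_i=q)\le1/(\alpha N)$, and $\Pr(z_{i+1}=k)\le\Pr(z_i=q)+1/N\le C/N$. One more transition gives the bigram bound, with position $T$ contributing at most $C/N\le CT/N^2$. ∎

Except in Appendix B, $\mathbb E$ and $\Pr$ refer to a uniform $\bar y$ and a sequence conditioned, given $\bar y$, on being typical. The last two bounds of the lemma remain true. This law is invariant under permutations of $\mathcal G=[N]\setminus\{q\}$.

### A.2 Attention weights

Let $a=e_q^\top Q\tilde e_q$ and $b=-e_q^\top Qe_\tau$. All other entries of $Q$ are *minor*. We call $Q$ *regular* if $a,b\ge-1$ and its minor entries are at most $1/L$ in absolute value. Define three numbers with sum $1$ by

$$
s:\lambda_0:\lambda_1=\frac{(1-\alpha)e^a}{N}:1:\frac{\alpha e^{a-b}}{N},
$$

and put

$$
\lambda=1-s,\qquad M=s\lambda+\frac{sN}{T}1\{z_{T-1}=q\}.
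$$

For a feature $w$, let $I_w$ be the set of positions whose $x_i$ contains $w$, so that $\phi_w=\sigma(I_w)$. Let $\Lambda$ be the attention outside the target positions.

**Lemma A.2.** *If $Q$ is regular, then $s\ge c\min\{1,e^a/N\}\ge c'/N$, and typical sequences satisfy the following.*

1. *The target and noise positions have total weights $(1+o(1))s$ and $(1+o(1))\lambda_1$, and each ordinary position has weight $(1+o(1))\lambda_0/T$. If $\bar y=q$, replace $1+o(1)$ by $\Theta(1)$. A spurious position has weight $O(sN/T)$.*
2. *For every feature, $\phi_w\le Cs$ and $\phi_w(1-\phi_w)\le CM$.*

*On admissible sequences, $\Lambda\le C(Ne^{-a}+e^{-b}+N/T)$.*

*Proof.* Up to $o(1)$, target and spurious positions have score $a$, noise positions have score $a-b$, and ordinary positions have score $0$. In a test sequence an ordinary position may contain $\tau$, and its score is then at most $1+o(1)$. The counts give item 1 and the last claim.

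Since $\lambda_1\le Cs$ and $1/N\le Cs$, we get $\phi_w\le Cs$. The set $I_w$ contains all target positions or none, so $\phi_w(1-\phi_w)\le\min\{Cs,\Lambda\}\le CM$. ∎

### A.3 Updates and sampling noise

We use the discrete notation $X'_t=(X_{t+h}-X_t)/h$ and $\int_{t'}^{t}X=h\sum_{t'\le t''<t}X_{t''}$. Let $\theta=(F,V)$ and $\psi=(x_T,\phi)$, so that $\xi=\theta\psi$. Let $H$ be diagonal, with $\eta_f$ on the first block of $\psi$ and $\eta_v$ on the second. With $r=p^{\bar y}-p$, differentiation gives

$$
\theta'=\mathbb E[r\psi^\top]H+\text{noise},\qquad Q'=\eta_qK[r]+\text{noise},
$$

$$
K[r]_{w'w}=\mathbb E\Big[(x_T)_{w'}\sum_{i\in I_w,\ i'\notin I_w}\sigma_i\sigma_{i'}\langle r,V(x_i-x_{i'})\rangle\Big].\tag{1}
$$

Every column of $\theta$ sums to zero at all times, since this is true of each sample gradient.

The noise consists of a martingale difference and a bias $N^{-\omega(1)}$ from atypical sequences. Freedman's inequality (Freedman, 1975) states that a martingale started at zero, with increments bounded by $A$ and total conditional variance at most $\Sigma$, ever exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\Sigma+2Ax))$.

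A time interval of length $n\le N^2$ contains $mn/h$ samples, each with weight $h/m\le N^{-2}$. Suppose an entry of the sample gradient is bounded by $A$ and has second moment at most $A^2\varpi$. Then, with high probability, its accumulated noise is

$$
\tilde O\big(A\sqrt{\varpi n}/N+A/N^2\big)\tag{2}
$$

throughout the interval. We apply (2) to stopped processes, with a union bound over entries.

## B Proof of Theorem 1

Here expectations are under the original data law. The gradient of $Q$ vanishes at zero, so attention remains uniform. The entry $V_{jw}/\eta_v$ is the sample mean of $\big(1\{y=j\}-\frac1{N+1}\big)\phi_w$.

On typical sequences $\phi_w\le C/N$. By Markov's inequality, the fraction of atypical samples is at most $N^{-2}$ with high probability. Apply Hoeffding's inequality to the summands multiplied by the indicator of typicality. With the stated probability, all entries of $V/\eta_v$ are within $CN^{-1}\sqrt{\log(N/\delta)/m}+CN^{-2}$ of their means.

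For $j\le N$, the mean is $O(N^{-2})$ by Lemma A.1. For $j=\tau$, it is $(\alpha-\frac1{N+1})\mathbb E\phi_w$, since the event $y=\tau$ is independent of the context. For $1<i<T$ and $k\le N$,

$$
\Pr(z_i=k)=\frac{\Pr(z_{i-1}\ne q)}N+(1-\alpha)\Pr(z_{i-1}=q,\ \bar y=k)=\frac1N+O(N^{-2}).
$$

Consequently $\Pr(z_i=\tau)=\alpha/N+O(N^{-2})$. Up to $O(1/N+N/T)$, the quantity $N\mathbb E\phi_w$ therefore equals $\alpha$ for $w\in\{e_\tau,\tilde e_\tau\}$, and $1$ for all other features.

A test sequence puts weights $2\hat q$ and $2(1-\hat q)$ on these two groups, up to $O(1/T)$. This proves the attention bound.

For $F/\eta_f$, entry $(\tau,e_q)$ has mean $\alpha+O(1/N)$ and all other entries have mean $O(1/N)$. Hoeffding's inequality finishes the proof. ∎

## C Gradient for the Query-key Matrix

Let $Q$ be regular and let $\Gamma$ bound the entries of $V$. By Lemma A.2, the integrand in (1) is $O(\Gamma\|r\|_1M)$ for any vector $r$. Decompose the residual as

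$$
r=\sum_{j\notin\{\bar y,\tau\}}p_j(\mathbf 1_{\bar y}-\mathbf 1_j)+r_\tau(\mathbf 1_\tau-\mathbf 1_{\bar y}),
$$

and write $K[r]=K^{(1)}+K^{(2)}$ accordingly. By Cauchy–Schwarz,

$$
K^{(2)}=O\Big(\Gamma\sqrt{\mathbb Er_\tau^2\cdot\mathbb EM^2}\Big),\qquad \mathbb EM^2\le Cs^2\Big(\lambda^2+\frac N{T^2}\Big).\tag{3}
$$

**Lemma C.1.** *Let $\rho>0$, $0\le v\le\bar v\le\Gamma$ and $\kappa\ge1/N$. Suppose that $p_j=(1+o(1))\rho/N$ uniformly over typical sequences and $j\notin\{\bar y,\tau\}$. Suppose also that the rows $j\le N$ of $V$ have the form*

$$
V_j=V_0+ve_j+\tilde v_j\tilde e_j+U_j,\qquad |\tilde v_j|\le C\bar v,\qquad \frac1N\sum_{j\le N}\|U_j\|_\infty\le\kappa\bar v,
$$

*with a common vector $V_0$. Then*

$$
\begin{aligned}
K^{(1)}_{e_q\tilde e_q}&=\rho s\lambda_0\big((1+o(1))v+O(\kappa\bar v)\big),\\
-K^{(1)}_{e_qe_\tau}&=\rho\lambda_1\big((1+o(1))sv+O(\kappa\bar v)\big),
\end{aligned}
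$$

*and every minor entry of $K^{(1)}$ is $O\big(\rho\kappa\bar v\lambda_0/N+\rho\Gamma s(\lambda/N+1/T)\big)$.*

*Proof.* Let $\Xi=\|U_{\bar y}\|_\infty+\kappa\bar v$, so that $\mathbb E\Xi\le2\kappa\bar v$. The inner product in (1) is $G_i-G_{i'}$, where

$$
\begin{aligned}
G_i&=\sum_{j\notin\{\bar y,\tau\}}p_j\langle V_{\bar y}-V_j,x_i\rangle\\
&=(1+o(1))\rho v\,1\{z_i=\bar y\}+O(\rho\bar v)\,1\{z_{i-1}=\bar y\}+O(\rho\,\Xi).
\end{aligned}
$$

For the first two entries, the event $\bar y=q$ has probability $1/N$, and its contribution fits in the error terms by Lemma A.2. So suppose $\bar y\ne q$. Apart from the target positions, the two indicators are nonzero only on ordinary positions of total weight $O(\lambda_0/N)$.

For $w=\tilde e_q$, the set $I_w$ has weight $O(s)$, contains the targets, and has the ordinary positions as its complement. The sum in (1) is therefore $(1+o(1))\rho vs\lambda_0+O(\rho s\lambda_0\Xi)$. For $w=e_\tau$, the set $I_w$ consists of the noise positions, and the sum is $-(1+o(1))\rho vs\lambda_1+O(\rho\lambda_1\Xi)$. Taking expectations gives the first two formulas.

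Now consider a minor entry. Any event of probability $O(1/N)$ contributes $O(\rho\Gamma s(\lambda/N+1/T))$, since the integrand is $O(\rho\Gamma M)$. This handles all rows other than $e_q$. In row $e_q$, it lets us discard the event $z_{T-1}=q$ and the event that $\bar y$ is the token of $w$.

On the remaining event, $I_w$ consists of ordinary positions of total weight $O(\lambda_0/N)$. Those with a nonzero indicator carry a specified bigram, so their expected weight is $O(\lambda_0/N^2)$ by Lemma A.1. Write the sum in (1) as $\sum_{i\in I_w}\sigma_i(G_i-\bar G)$, where $\bar G=\sum_i\sigma_iG_i=O(\rho(\bar vs+\Xi))$. Its expectation is $O(\rho\bar v\lambda_0(\kappa+s)/N)$, which is within the claimed bound. ∎

## D Proof of Theorem 2: Training Dynamics on the Plateau

Write $\beta=Fe_q$ and $\tilde F_{jk}=F_{j\tilde e_k}$. The other columns of $F$ stay zero. Let $\delta_t$ be $N^{-1/5}$ plus the largest absolute value of a minor entry of $Q$ up to time $t$. Let $\hat\phi$ be the value of $\phi$ when the minor entries are set to zero. Then $\phi=(1+O(\delta_t))\hat\phi$ entrywise while $\delta_t\le1$.

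Define $v_0=0$ and

$$
v'=\frac{\eta_v(1-\alpha)}N\Big(\mathbb E[\hat\phi_{e_j}\mid\bar y=j]-\mathbb E\hat\phi_{e_j}\Big),\qquad j\in\mathcal G.
$$

By symmetry this does not depend on $j$. For regular $Q$, the two expectations are $(1+o(1))(s+\lambda_0/N)$ and $(1+o(1))\lambda_0/N+O(s/N)$. Since $s\ge c/N$,

$$
v'=(1+o(1))\,\eta_v(1-\alpha)s/N.\tag{4}
$$

Put $\nu=\sqrt N\,v$ and $\bar v=v+N^{-1/2}$. Let $t_0$ be the first time with $t\ge L^2$, and $t_1$ the first time with $v\ge N^{-2/5}$. We stop at $t_1$ or at the first failure of

> **(H)** $a,b\ge-1$; $\ \delta_t\le N^{-1/6}$; $\ s\ge\frac12$ if $\nu\ge L$; $\ |\beta_\tau|\le2L$; all other entries of $\theta$ lie in $[-1,1]$.

The parameter estimates below use (H) only at earlier times, so they also hold at the stopping time. They will imply (H) at that time, which must therefore be $t_1$.

By (4), $v'\ge c/N^2$ always, and $v'\ge c/N$ once $\nu\ge L$. Hence

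$$
t=\tilde O(N^{3/2}),\qquad \int_0^t s\le CNv_t,\qquad\int_0^t\bar v=\tilde O(N),\qquad\int_0^t\bar v^4=\tilde O(N^{-1/2}).\tag{5}
$$

### D.1 The rows $j\le N$ stay small

Under (H), $p_j\le C/N$ for $j\le N$ on all sequences. So the drift of $V_{jw}$ is $O(s/N)$, and that of $\tilde F_{jk}$ is $O(N^{-2})$. In (2) we may take $\varpi=C/N$ for all entries of these rows, and $\varpi=C/N^2$ for $\tilde F_{jk}$. The accumulated noise is $\tilde O(N^{-3/4})$ and $\tilde O(N^{-5/4})$, respectively. Thus

$$
V_{jw},\ \tilde F_{jk}=O(\bar v),\qquad \tilde F_{jk}=\tilde O(N^{-1/2})\qquad(j\le N).\tag{6}
$$

For $j,k\le N$, the difference $\beta_j-\beta_k$ has drift $-\eta_f(\mathbb Ep_j-\mathbb Ep_k)=O(1/N)$. For any nondecreasing $\vartheta_t\ge N^{-7/10}$, this gives the implication

$$
\log\frac{\mathbb Ep_j}{\mathbb Ep_k}=\beta_j-\beta_k+O(\vartheta_t)\ \text{ at all times}\quad\Longrightarrow\quad\beta_j-\beta_k=O(\vartheta_t).\tag{7}
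$$

To see this, take a large $C$ and the last time $t'\le t$ at which $\beta_j-\beta_k\le C\vartheta_{t'}$. The next step adds drift $O(1/N)$, later drifts are nonpositive, and the noise adds $\tilde O(N^{-3/4})$. Then exchange $j$ and $k$.

By (6), we can apply (7) with $\vartheta=\bar v$. So on every sequence the logits $\xi_1,\dots,\xi_N$ are within $O(\bar v)$ of their mean. That mean is $-\xi_\tau/N=O(L/N)$, because the columns sum to zero. Expanding around it gives

$$
\log\sum_{j\le N}e^{\xi_j}=L+O(L/N+\bar v^2),\qquad p_j=(1+O(\bar v))\frac{1-\alpha+r_\tau}N.\tag{8}
$$

### D.2 The noise row calibrates and then stays in place

First let $t\le t_0$. Each entry of $Q$ has drift $O(s)=O(e^a/N)$ and accumulated noise $\tilde O(1/N)$. By induction $Q=\tilde O(1/N)$, and hence $\phi=O(1/N)$ on typical sequences. All entries of the row $\theta_\tau$ except $\beta_\tau$ are therefore $\tilde O(1/N)$. With $S$ the logistic function, (8) gives

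$$
\beta_\tau'=\eta_f\big(\alpha-S(\beta_\tau-L)\big)+\tilde O(1/N)+\text{noise}.
$$

The map $x\mapsto x+h\eta_f(\alpha-S(x-L))$ is increasing and $1$-Lipschitz. Subtracting the accumulated noise, we see that $\beta_\tau$ stays within $\tilde O(1/N)$ of the orbit of $0$ under this map. That orbit increases toward $f_*$ at speed at least $c\min\{1,f_*-x\}$. Consequently $\beta_\tau=f_*+\tilde O(1/N)$ at time $t_0$.

For $t\ge t_0$, apply Lemma F.1 to the single row $Y=\theta_{\tau,t}-\theta_{\tau,t_0}$, with $g=0$. Let $\xi^\circ$ agree with $\xi$ on $[N]$, and choose $\xi^\circ_\tau$ so that $p^\circ_\tau=\alpha$. By (8), the mismatch $\mu$ is supported on $\tau$ and has size $\tilde O(1/N)+O(\bar v^2)$. By (5), the lemma applies with $B=\tilde O(N^{-1/4})$, and gives

$$
\|\theta_{\tau,t}-\theta_{\tau,t_0}\|_2=\tilde O(N^{-1/4}),\qquad\int_{t_0}^t\mathbb Er_\tau^2=\tilde O(N^{-1/2}).\tag{9}
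$$

Together with Section D.1, this proves the formulas in Theorem 2(a) up to the stopping time, and the conditions on $\theta$ in (H). It also lets us take $\Gamma=\tilde O(N^{-1/4})$, and shows that $p_j=(1+\tilde O(N^{-1/4}))(1-\alpha)/N$ for $j\le N$ and $t\ge t_0$.

### D.3 The value matrix learns to copy

The interval $[0,t_0]$ contributes only $\tilde O(N^{-2})$ to $v$ and to the integrated drifts of the entries in (6). After $t_0$, for $j\in\mathcal G$,

$$
\mathbb E[r_j\phi_w]=\frac{1-\alpha}N\Big(\mathbb E[\hat\phi_w\mid\bar y=j]-\mathbb E\hat\phi_w\Big)+O(\delta_ts/N).
$$

By symmetry, $\mathbb E[\hat\phi_w\mid\bar y=j']$ is the same for all $j'\in\mathcal G$ other than the token of $w$. The difference in parentheses is therefore $O(s/N)$ unless $w\in\{e_j,\tilde e_j\}$. Integrating and adding the noise,

$$
V_{jw}=v\,1\{w=e_j\}+O(\delta_t\bar v)\qquad(j\in\mathcal G,\ w\ne\tilde e_j).\tag{10}
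$$

For $j\in\mathcal G$ and $k\ne j$, the same symmetry and (8) bound the drift of $\tilde F_{jk}$ by

$$
\frac C{N^3}+\frac CN\,\mathbb E\big[(\bar v+|r_\tau|)1\{z_{T-1}=k\}\big]\le C\Big(\frac1{N^3}+\frac{\bar v}{N^2}+\frac{(\mathbb Er_\tau^2)^{1/2}}{N^{3/2}}\Big).
$$

By (5), (9) and Cauchy–Schwarz,

$$
\tilde F_{jk}=\tilde O(1/N)\qquad(j\in\mathcal G,\ k\ne j).\tag{11}
$$

For $j\in\mathcal G$ we now have $\xi_j=\beta_j+O(\delta_t\bar v)$ on typical sequences, unless $\bar y=j$ or $z_{T-1}=j$. These exceptions have probability $O(1/N)$, and $p_j=\Theta(1/N)$ on every sequence. Thus (7) applies with $\vartheta_t=\delta_t\bar v_t$ for $j,k\in\mathcal G$. Using the zero column sum,

$$
\beta_j=-\beta_\tau/N+O(\delta_t\bar v)\quad(j\in\mathcal G),\qquad\beta_q=O(\bar v).\tag{12}
$$

### D.4 Attention focuses on the targets

By (3), (5) and (9), the total contribution of $K^{(2)}$ to any entry of $Q$ after $t_0$ is

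$$
\tilde O(N^{-1/4})\cdot\tilde O(N^{-1/4})\cdot O(\sqrt{Nv})=\tilde O(N^{-1/5}).
$$

The accumulated noise is $\tilde O(N^{-1/4})$. Let $\tilde a,\tilde b$ be the contributions of $K^{(1)}$ to $a,b$ after $t_0$. Then $a=\tilde a+o(1)$ and $b=\tilde b+o(1)$.

By (6) and (10), Lemma C.1 applies with $\rho=1-\alpha$ and $\kappa=C\delta_t$. Dividing by (4) gives

$$
\begin{aligned}
\frac{\tilde a'}{\nu'}&=\frac{\eta_q}{\eta_v}\lambda_0\big((1+o(1))\nu+O(\delta_t)\big),\\
\frac{\tilde b'}{\nu'}&=\frac{\eta_q}{\eta_v}\frac{\alpha e^{-b}}{1-\alpha}\big((1+o(1))s\nu+O(\delta_t(1+\nu))\big).
\end{aligned}\tag{13}
$$

Each step changes $\nu$ by $O(N^{-1/2})$, and $\nu\le2N^{1/10}$. We now verify the remaining conditions of (H).

**Lower bounds on $a$ and $b$.** Both drifts in (13) are positive when $\nu\ge L$. Before then, their negative parts total $O(N^{-1/6}L^2)$. So $a,b\ge-o(1)$.

**Growth of $s$.** We have $1/\lambda_0\le C(1+e^{\tilde a}/N)$. For $\nu\ge1$, convexity of the exponential gives

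$$
(\tilde a+e^{\tilde a}/N)'\ge(1+e^{\tilde a}/N)\tilde a'\ge c(\nu^2)'.
$$

Hence $\tilde a+e^{\tilde a}/N\ge c\nu^2-C$. Considering separately whether $e^{\tilde a}\ge N$, we get

$$
s\ge c\min\{1,e^{c\nu^2}/N\}.\tag{14}
$$

Since $\tilde a\le L+e^{\tilde a}/N$, we also get $e^a/N\ge c\nu^2$ for $\nu\ge C\sqrt L$. In that range $s\ge c$, so (13) gives $(e^{\tilde b})'\ge c(\nu^2)'$. Therefore

$$
\min\{e^a/N,\ e^b\}\ge c\nu^2\quad\text{and}\quad\lambda\le C/\nu^2\qquad\text{when }\nu\ge L.\tag{15}
$$

**Minor entries.** Lemma C.1 and (5) give

$$
\delta_t\le\tilde O(N^{-1/5})+C\int_0^t\delta\,\bar v/N.
$$

By (4) and (14),

$$
\int_0^t\frac{\bar v}N\le C\int_0^t(1+\nu)\big(e^{-c\nu^2}+1/N\big)\nu'=O(1).
$$

The discrete Grönwall inequality yields $\delta_t=\tilde O(N^{-1/5})$.

All of (H) thus holds at the stopping time, which is therefore $t_1$.

### D.5 Completing the proof of Theorem 2

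On any fixed bounded range of $\nu$, (13) gives $a,b=O(1)$, and hence $\lambda_0=1-O(1/N)$. Integrating (13),

$$
a=\frac{\eta_q\nu^2}{2\eta_v}+o(1),\qquad s=(1+o(1))\frac{1-\alpha}N\,e^{\eta_q\nu^2/(2\eta_v)}.
$$

By (4), the time needed to reach a fixed level $\nu=x$ is

$$
(1+o(1))\frac{N^{3/2}}{\eta_v(1-\alpha)^2}\int_0^xe^{-\eta_q\nu^2/(2\eta_v)}\,d\nu .
$$

By (14), the remaining time until $t_1$ is at most $CN^{3/2}\big(\int_x^\infty e^{-c\nu^2}d\nu+o(1)\big)$. Letting $N\to\infty$ and then $x\to\infty$ gives $t_1=(1+o(1))t_*$.

The same formula shows that $\nu=O(1)$ for $t\le(1-\varepsilon)t_*$, so all attention scores are bounded at those times. At $t_1$, (15) and Lemma A.2 give $\Lambda=o(1)$ on admissible sequences. ∎

## E Proof of Theorem 3: Training Dynamics After the Plateau

We compare $\theta$ with a model whose attention is perfect, and use the comparison to show that the true attention stays focused. Integrals now start at $t_1$. We write $n=t-t_1$ and $n_0=\min\{N^2,T^2/N\}$, so that $n\le N^{-\varepsilon}n_0$.

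### E.1 The model with perfect attention

Let $\phi^\circ=e_{\bar y}+\tilde e_q$ and $\psi^\circ=(e_q,\phi^\circ)$. Write $\bar{\mathbf 1}=\frac1N\sum_{j\le N}\mathbf 1_j$ and $d=\mathbf 1_\tau-\bar{\mathbf 1}$. For scalars $f,u,v$, define $\theta^\circ=(F^\circ,V^\circ)$ by

$$
F^\circ e_q=fd,\qquad V^\circ\tilde e_q=ud,\qquad V^\circ e_k=v(\mathbf 1_k-\bar{\mathbf 1})+\frac uNd\quad(k\le N),
$$

with all other columns zero. Let $\xi^\circ=\theta^\circ\psi^\circ$, $p^\circ=\operatorname{softmax}(\xi^\circ)$ and $r^\circ=p^{\bar y}-p^\circ$.

On every sequence, the log-odds of $\tau$ exceed $\log\frac\alpha{1-\alpha}$ by

$$
D=\Big(1+\frac1N\Big)\Big(f+u+\frac uN\Big)+\frac vN-\log(e^v+N-1)-\log\frac\alpha{1-\alpha}.
$$

The $N-1$ tokens other than $\bar y$ and $\tau$ share equally the probability

$$
\rho=(1-\alpha+r_\tau^\circ)\frac{N-1}{e^v+N-1}.
$$

Hence $r^\circ=r^\circ_\tau d+\big(\frac{N\rho}{N-1}-r^\circ_\tau\big)(\mathbf 1_{\bar y}-\bar{\mathbf 1})$. The update $(\theta^\circ)'=\mathbb E[r^\circ\psi^{\circ\top}]H$ therefore preserves the form of $\theta^\circ$, and reads

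$$
f'=\eta_fr^\circ_\tau,\qquad u'=\eta_vr^\circ_\tau,\qquad v'=\eta_v\Big(\frac\rho{N-1}-\frac{r^\circ_\tau}N\Big).\tag{16}
$$

Start at time $t_1$ with the value of $v$ from Appendix D, with $u=0$, and with $f=f_*+O(L/N)$ chosen so that $D=0$.

We claim that $|D|\le C_1/(e^v+N-1)$ at all times, for a large constant $C_1$. While this holds, $r_\tau^\circ=-c_DD$ with $c_D\in[c,1/4]$, and $0<v'\le1/(e^v+N-1)$. Thus

$$
|D_{t+h}|\le(1-ch)|D_t|+\frac{2h}{e^{v_t}+N-1}.
$$

In one step, the claimed bound is multiplied by a factor of at least $1-h/N$. The claim follows by induction. In particular,

$$
|r^\circ_\tau|\le\frac{C\rho}N,\qquad v'=(1+O(1/N))\frac{\eta_v(1-\alpha)}{e^v+N}=\Theta(\rho/N),\qquad|u|\le Cv.\tag{17}
$$

Let $\Phi(v)=e^v-1+Nv$. By (17),

$$
\Phi(v_t)=\eta_v(1-\alpha)n+O(N^{3/5}+n/N).
$$

The slope of $\Phi$ is at least $N$, so $v_t=v(n)+o(1)\le2L$. Also, $D=o(1)$ gives $f+u=f_*+\ell(n)+o(1)$, while (16) gives $(f-f_{t_1})/\eta_f=u/\eta_v$. We conclude that

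$$
v=v(n)+o(1),\qquad u=\gamma\ell(n)+o(1),\qquad f=f_*+(1-\gamma)\ell(n)+o(1).\tag{18}
$$

### E.2 Decomposing the error

The matrix $\theta-\theta^\circ$ has order $N^2$ small entries, and its Frobenius norm need not be small. We therefore move most of these entries into an explicit offset. Let $\mathcal S$ consist of:

- the row $\tau$ of $\theta$;
- the column $e_q$ of $F$;
- the columns $\tilde e_q$ and $e_\tau$ of $V$;
- the diagonal entries $(j,e_j)$ of $V$.

Each row $j\le N$ has four entries in $\mathcal S$. Define

$$
g=\mathbb E[r^\circ(\psi-\psi^\circ)^\top]H,\qquad Z_t=\Big(\theta_{t_1}-\theta^\circ_{t_1}+\int_{t_1}^t g\Big)\Big|_{\mathcal S^c},\qquad Y=\theta-\theta^\circ-Z.
$$

With $\mu=\theta^\circ(\psi-\psi^\circ)+Z\psi$, we then have

$$
Y'=\mathbb E[(p^\circ-p)\psi^\top]H+g|_{\mathcal S}+\text{noise},\qquad\xi=\xi^\circ+Y\psi+\mu.\tag{19}
$$

Let $\|\cdot\|$ be the weighted Frobenius norm of Appendix F. We stop when $n$ reaches $n_{\max}$ or at the first failure of

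> **(H′)** $\|Y\|\le1/L$; the minor entries of $Q$ lie in $[-1/L,1/L]$; $\ \lambda\le L/(Nv^2)$.

The last condition implies $s=1-o(1)$ and $a,b>0$, so $Q$ is regular and $\Lambda\le CM$ on typical sequences.

We have $v\ge N^{-2/5}$, and $v'\ge c/N$ while $v\le1$. Using (17) and (H′), and splitting at $v=1$, we obtain

$$
\int\rho=O(NL),\qquad\int\frac{\rho\lambda}N=\tilde O(N^{-3/5}),\qquad\int v^2\lambda^2=\tilde O\Big(N^{-3/5}+\frac n{N^2}\Big).\tag{20}
$$

### E.3 The true logits follow the reference

We check the hypotheses of Lemma F.1 for (19).

**Initial error.** At $t_1$, row $\tau$ of $Y$ has norm $\tilde O(N^{-1/4})$ by Section D.2. By (10) and (12), the four entries in each row $j\in\mathcal G$ are $\tilde O(N^{-3/5})$. Those in row $q$ are $O(N^{-2/5})$. Thus $\|Y_{t_1}\|=\tilde O(N^{-1/10})$. Together with Section D.4, this shows that (H′) holds at $t_1$.

**Forcing on $\mathcal S$.** The vector $r^\circ$ depends on the data only through $\bar y$. For $j\le N$ we have $\mathbb E|r_j^\circ|\le C\rho/N$. Also $\|\phi-\phi^\circ\|_1\le4\Lambda$ and $\mathbb E[\Lambda\mid\bar y]\le C(\lambda+1/T)$. So each entry of $g|_{\mathcal S}$ in a row $j\le N$ is $O(\rho(\lambda+1/T)/N)$.

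Row $\tau$ has norm at most $C|r_\tau^\circ|(\lambda+N^{-1/2})$, since $\|\mathbb E\tilde e_{z_{T-1}}\|_2\le CN^{-1/2}$. By (17) and (20),

$$
\int\|g|_{\mathcal S}\|\le C\int\frac\rho N\big(\sqrt N\lambda+N^{-1/2}\big)=\tilde O(N^{-1/10}).
$$

**The offset.** For an entry outside $\mathcal S$ in row $j$, the relevant coordinate of $\psi-\psi^\circ$ has conditional absolute mean $O(1/N)$ given $\bar y$. The only exception is column $e_k$ of $V$ when $\bar y=k\ne j$. That event has probability $1/N$, and on it $|r_j^\circ|=O(\rho/N)$.

Hence $g|_{\mathcal S^c}=O(\rho/N^2)$, and $Z=\theta_{t_1}|_{\mathcal S^c}+\tilde O(1/N)$. Write $Z=(Z^F,Z^V)$. By (6), (10) and (11),

$$
\begin{aligned}
Z^F_{j\tilde e_k}&=\tilde O(1/N)&&\text{if }j\notin\{q,k\},&&\text{and }\tilde O(N^{-1/2})\text{ otherwise},\\
Z^V_{jw}&=\tilde O(N^{-3/5})&&\text{if }j\ne q,\ w\ne\tilde e_j,&&\text{and }O(N^{-2/5})\text{ otherwise}.
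\end{aligned}\tag{21}
$$

In particular we may take $\Gamma=C(v+\|Y\|)$.

**Mismatch.** Since $Z$ vanishes on $\mathcal S$,

$$
\mu=(V^\circ+Z^V)(\phi-\phi^\circ)+Z^Ve_{\bar y}+Z^F\tilde e_{z_{T-1}}.
$$

The first term is $O(vM)=o(1)$, and the others are $o(1)$ by (21). With (H′), this gives $p=(1+o(1))p^\circ$ entrywise on typical sequences. We bound the contribution of each term to $\mathbb E\sum_jp_j^\circ\mu_j^2$.

- The first contributes $O(v^2(\lambda^2+N/T^2))$, by (3).
- The second vanishes in coordinates $\bar y$ and $\tau$. It contributes $\frac\rho N\,\tilde O(N\cdot N^{-6/5}+N^{-4/5})=\tilde O(\rho N^{-6/5})$.
- The third is $\tilde O(1/N)$ except in coordinates $q$ and $z_{T-1}$, where it is $\tilde O(N^{-1/2})$. Both $\mathbb Ep_q^\circ$ and $\mathbb Ep^\circ_{z_{T-1}}$ are $O(1/N)$, because the events $\bar y=q$ and $z_{T-1}\in\{\bar y,\tau\}$ have probability $O(1/N)$. It therefore contributes $\tilde O(N^{-2})$.

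By (20), the time integral of these contributions is $\tilde O(N^{-1/5}+n/n_0)$.

For any deterministic horizon $\bar n\le n_{\max}$, Lemma F.1 thus applies with $B^2=\tilde O(N^{-1/5}+\bar n/n_0)$. Moreover, $r_\tau=r_\tau^\circ+p_\tau^\circ-p_\tau$ and $\int(r_\tau^\circ)^2=\tilde O(1/N)$. We obtain

$$
\|Y_t\|^2+\int_{t_1}^t\mathbb Er_\tau^2=\tilde O\big(N^{-1/5}+\bar n/n_0\big)\qquad(n\le\bar n).\tag{22}
$$

We use (22) for $\bar n=N^{3/4}$ and $\bar n=n_{\max}$. The second choice verifies the first condition of (H′).

### E.4 Attention stays focused

As in (20), on any time interval during which $v\ge x$,

$$
\int\mathbb EM^2=\tilde O\Big(\frac1{Nx^3}+\frac n{n_0}\Big).
$$

We bound the contribution of $K^{(2)}$ using (3) and Cauchy–Schwarz, on two intervals.

- For $n\le N^{3/4}$, we have $v=O(N^{-1/4})$ and $n/n_0\le N^{-1/4}$. By (22), $\Gamma=\tilde O(N^{-1/10})$ and $\int\mathbb Er_\tau^2=\tilde O(N^{-1/5})$. Also $\int\mathbb EM^2=\tilde O(N^{1/5})$. The contribution is $\tilde O(N^{-1/10})$.
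- Afterwards $v\ge cN^{-1/4}$, $\Gamma=O(L)$ and $\int\mathbb Er_\tau^2\le1$. The contribution is $\tilde O(N^{-1/8}+N^{-\varepsilon/2})$.

By (2), the accumulated noise in $Q$ is $\tilde O(N^{-\varepsilon/2})$.

Next apply Lemma C.1 with $\bar v=v$ and $\tilde v_j=Z^V_{j\tilde e_j}$. The rows $j\le N$ of $V^\circ$ equal $ve_j$ plus a common vector. By (21) and Cauchy–Schwarz, the remainders satisfy

$$
\frac1N\sum_{j\le N}\|U_j\|_\infty\le\tilde O(N^{-3/5})+\frac{\|Y\|}{\sqrt N}\le N^{-1/10}v.
$$

So we may take $\kappa=N^{-1/10}$. Each minor entry of $K^{(1)}$ is $O(\rho L(\lambda/N+1/T))$, which integrates to $\tilde O(N^{-3/5}+N/T)$ by (20). The minor entries of $Q$ are therefore polynomially small. This verifies the second condition of (H′).

Let $\tilde a,\tilde b$ now denote $a_{t_1},b_{t_1}$ plus the subsequent contributions of $K^{(1)}$. They are within $o(1)$ of $a,b$. Since $\lambda_0=\Theta(Ne^{-a})$ and $\lambda_1=\Theta(e^{-b})$, Lemma C.1 and (17) give

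$$
(e^{\tilde a}/N)',\ (e^{\tilde b})'\ \ge\ c\rho v\ \ge\ c'N(v^2)'.
$$

With the initial bounds (15), this yields

$$
\min\{e^a/N,\ e^b\}\ge cNv^2,\qquad\lambda\le\frac C{Nv^2}.\tag{23}
$$

This verifies the last condition. Hence (H′) holds for all $n\le n_{\max}$.

### E.5 Completing the proofs of Theorem 3 and Corollary 4

By (21) and (22), every entry of $\theta-\theta^\circ$ is $o(1)$. On an admissible sequence, Lemma A.2 and (23) give

$$
\Lambda\le C\Big(\frac1{Nv^2}+\frac NT\Big).
$$

Since $N^{-2/5}\le v\le2L$, both $\Lambda$ and $v\Lambda$ are $o(1)$. Therefore

$$
\xi_{\rm ff}=F^\circ e_q+o(1)=f\mathbf 1_\tau+o(1),\qquad \xi_{\rm attn}=V^\circ\phi^\circ+o(1)=v\mathbf 1_{\bar y}+u\mathbf 1_\tau+o(1).
$$

Theorem 3 follows from (18). ∎

For Corollary 4, we have $Nv(n)=O(NL)=o(n)$. Hence $e^{v(n)}=(1+o(1))NR$ and $e^{\ell(n)}=(1+o(1))R$. Up to factors $1+o(1)$, the unnormalized softmax weights are as follows.

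| | $\bar y$ | $\tau$ | all other tokens together |
|---|---|---|---|
| Full model | $NR$ | $\frac{\alpha}{1-\alpha}NR$ | $N$ |
| $F$ set to zero | $NR$ | $R^\gamma$ | $N$ |

Since $R\to\infty$ and $R\le N^{1-\varepsilon}$, this proves (a) and (b). For (c), the fraction is $\gamma\ell(n)/(f_*+\ell(n))+o(1)$, where $\ell(n)=(x+o(1))L$.

Finally, typical sequences are admissible, and the loss on atypical sequences is $O(L)$. By (a), the population loss is $-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)+o(1)$. The main term is the entropy of $y$ given the context and $\bar y$, which is a lower bound on the Bayes risk. ∎

## F A Useful Lemma

The following is a perturbed form of the usual distance estimate for convex SGD. Let $\|Y\|^2=\operatorname{tr}(YH^{-1}Y^\top)$, with its associated inner product, and let $\Pi$ be the projection onto a fixed set of rows.

**Lemma F.1.** *Let $B>0$ and $n\le N^2$ be deterministic, with $B\ge L\sqrt n/N$. Consider an interval between two stopping times, of length at most $n$. Suppose that on this interval an adapted process $Y=\Pi Y$ satisfies*

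$$
Y'=\Pi\,\mathbb E[(p^\circ-p)\psi^\top]H+g+\Pi(\text{noise of }\theta),\qquad \xi=\xi^\circ+Y\psi+\mu,
$$

*where $p^\circ=\operatorname{softmax}(\xi^\circ)$. Suppose also that $\|Y\|\le B$ initially, and that*

$$
\int\|g\|\le B/2,\qquad\int\mathbb EW\le B^2,\qquad\text{where } W=\sum_j(p_j+p_j^\circ)\mu_j^2.
$$

*Then, with high probability, $\|Y\|^2+\frac12\int\mathbb E\|p-p^\circ\|_2^2\le32B^2$ throughout the interval.*

*Proof.* Absorb the bias from atypical sequences into $g$, so that $\int\|g\|\le B$. Write $Y'=A+g+\zeta$, where $\zeta$ is the centered sampling noise.

The logarithmic mean is at most the arithmetic mean, so

$$
J:=\langle p-p^\circ,\xi-\xi^\circ\rangle=\sum_j(p_j-p_j^\circ)\log\frac{p_j}{p_j^\circ}\ge2\sum_j\frac{(p_j-p_j^\circ)^2}{p_j+p_j^\circ}\ge\|p-p^\circ\|_2^2.
$$

By Cauchy–Schwarz, $\langle p-p^\circ,\mu\rangle\le\sqrt{JW/2}\le J/4+W/2$. Hence

$$
\langle Y,A\rangle=-\mathbb EJ+\mathbb E\langle p-p^\circ,\mu\rangle\le-\tfrac34\mathbb EJ+\tfrac12\mathbb EW.
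$$

Since $\psi^\top H\psi\le2(\eta_f+\eta_v)\le1/3$, we also have $\|A\|^2\le\mathbb EJ/3$. Expanding the square and using $h\le1$,

$$
(\|Y\|^2)'+\tfrac12\mathbb EJ\le\mathbb EW+2\|Y\|\|g\|+2\langle Y,\zeta\rangle+3h\|g\|^2+3h\|\zeta\|^2.\tag{24}
$$

Stop when $\|Y\|$ first exceeds $6B$. The noise $\zeta$ is an average of $m$ conditionally independent, centered terms of bounded norm. There are at most $N^4$ steps, so the bounded-differences inequality gives $\|\zeta\|\le L/\sqrt m$ at every step with high probability. Then $\int h\|\zeta\|^2\le B^2$.

The maximal Azuma inequality, applied sample by sample, gives with high probability

$$
\Big|\int\langle Y,\zeta\rangle\Big|\le6BL\sqrt{nh/m}\le6B^2.
$$

Finally, $\int h\|g\|^2\le(\int\|g\|)^2\le B^2$. Summing (24),

$$
\|Y\|^2+\tfrac12\int\mathbb EJ\le(1+1+12+12+3+3)B^2=32B^2<(6B)^2.
$$

So the threshold $6B$ is never crossed, and the bound holds on the whole interval. ∎
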